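# Learning to Match from a Sublinear Training Set: Sharp Exponents for Discrete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-match methods such as MALTS learn a distance metric on one part of a sample and match on the rest. We determine how small the first part can be. Suppose that covariates are discrete, outcomes are bounded, ignorability and overlap hold, and the mean outcomes depend on an unknown set of covariates with $D$ joint values. Estimating conditional average treatment effects to a small fixed accuracy takes order $D$ units. We show that the metric can be learned from order $D^{6/7}$ units under any covariate distribution, and from order $D^{3/4}$ units under uniform covariates, up to a factor logarithmic in the number of candidate sets. When there are enough irrelevant binary covariates, both exponents are optimal for every form of learned metric, provided the estimator averages neighbors' outcomes with weights that do not use those outcomes. We also give the corresponding rates at every accuracy.

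## 1 Introduction

A matched comparison is credible when the matched units agree on the covariates that matter. Parikh, Rudin and Volfovsky (2022) proposed learning which covariates these are. Their method, MALTS, fits a distance metric on a training set. It then uses the metric on a separate estimation set to estimate conditional average treatment effects (CATEs). They typically train on a tenth of the data and report that small training sets work well. Their generalization bound does not explain this, since it is informative only when the training size exceeds a covering number of the whole covariate space. *We ask how many training units are really needed.*

Table 1 shows why the question is delicate. A population is divided into many small strata, and we must decide whether to match on one further binary covariate $Z$. In population (a), $Z$ never affects the outcome. In population (b), it is a confounder in half of the strata. Yet three units from a random stratum have exactly the same joint distribution in both populations. A stratum must supply four units before it gives any evidence.

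**Table 1.** Each entry gives values at the two levels of $Z$, in an order chosen at random for each stratum. Alternatives joined by "or" are equally likely. Treated outcomes are binary and control outcomes are constant.

| Population | Share of strata | Propensity | Mean treated outcome |
|---|---|---|---|
| (a) | 1/2 | (3/8, 5/8) | (1/2, 1/2) |
| (a) | 1/2 | (1/2, 1/2) | (5/8, 5/8) or (3/8, 3/8) |
| (b) | 1/2 | (3/8, 5/8) | (2/3, 3/5) or (1/3, 2/5) |
| (b) | 1/2 | (1/2, 1/2) | (1/2, 1/2) |

We work with discrete covariates, bounded outcomes and overlap, and assume that the relevant covariates have $D$ joint values. An oracle that knows these covariates has mean squared CATE error of order $D/n$ with $n$ estimation units. We give a learner that reaches this order when the training size is about

$$\min\{n^{8/7}D^{-2/7},\; nD^{-1/8}\}.$$

The bound holds for every covariate distribution, up to a factor logarithmic in the number of candidate sets. The learner returns a weighted Hamming distance with weights 0 and 1.

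Our main result is that this training size is necessary when there are enough irrelevant binary covariates. The lower bound places no restriction on the learned metric. It therefore covers diagonal stretches, full Mahalanobis matrices, and the neural embeddings that Parikh et al. suggest as an extension. It does require that matched outcomes be averaged with weights that do not depend on them. Table 2 summarizes the case of fixed accuracy.

**Table 2.** Training size for a small fixed accuracy, omitting logarithmic factors.

| Setting | Training size | Source |
|---|---|---|
| Noise-free binary outcomes | $D^{1/2}$ | Beretta et al. (2026) |
| Uniform covariates, fair-coin treatment | at most $D^{1/2}$ | classical; see Section 6.2 |
| Uniform covariates, unknown propensity | $D^{3/4}$ | this paper |
| Arbitrary covariates, unknown propensity | $D^{6/7}$ | this paper |
| Selection by held-out prediction error | at most $D$ | standard |

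Section 3 sets up the problem. Section 4 describes the learner and proves the upper bound (Theorem 1), and Section 5 proves the lower bound (Theorem 2). Section 6 draws consequences and shows by example that the published MALTS objective can fail at every large training size. Lemmas are proved in Appendix A.

## 2 Related work

FLAME (Wang et al., 2021), MALTS and variable importance matching (Lanners et al., 2023) all learn what to match on by predicting outcomes. Lanners et al. also use a small training split, and prove consistency provided the relevant covariates are recovered. Conn and Li (2019) show that a cross-validated bandwidth matrix attains the low-dimensional regression rate, up to logarithms, at the size of the sample used to choose it. In our setting, the analogous guarantee from $m$ training units is about $D/m$ (Györfi et al., 2002, Chapter 7). This reaches $D/n$ only when $m$ is of order $n$.

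Comminges and Dalalyan (2012) study exact recovery of the relevant variables under a signal-strength condition, which we do not assume. Zeng et al. (2024) study average treatment effects with many strata. Kong and Valiant (2018) show that predictability can be measured with fewer samples than prediction requires.

Two papers are closest to ours. Beretta, Harms and Koch (2026) consider a *noise-free* Boolean function of $s$ out of $p$ bits. They show that selecting features to error $\eta$ takes $\Theta\big(\eta^{-1}\big(\sqrt{2^s\log\binom ps}+\log\binom ps\big)\big)$ samples. We show that outcome noise changes $2^{s/2}$ to $2^{6s/7}$.

Canonne, Diakonikolas, Kane and Stewart (2018) found the exponents $6/7$ and $7/8$ for testing conditional independence of two *binary* variables. We take two ideas from their lower bound: matching moments through degree three, and hiding light strata among heavy ones. Their upper bound does not give ours. Comparing two candidate sets involves a variable with $D$ values conditioned on another with $D$ values, where their bound is at least $D^{4/3}$.

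Our new ingredients are a statistic that avoids this cost and an argument that rules out every learned metric. The latter uses the entropy method of Impagliazzo, Moore and Russell (2014). One case of the lower bound uses the classical random-sign prior, as in Paninski (2008).

## 3 Learning-to-Match Framework

The covariate space $\mathcal X$ is a product of finite sets, the treatment is $T\in\{0,1\}$, and the outcome is $Y\in[0,1]$. We assume ignorability and $\kappa\le P(T=1\mid X)\le1-\kappa$ for a fixed $\kappa\in(0,3/8]$. Write $\mu(x,t)=\mathbb E[Y\mid X=x,T=t]$ and $\tau(x)=\mu(x,1)-\mu(x,0)$. The positive constants $c,C$ depend only on $\kappa$ and may change between lines.

Fix $D$, and let $\mathcal S$ be the family of sets of covariates with exactly $D$ joint values. For $p$ binary covariates and $D=2^s$, these are the sets of size $s$. We consider two classes.

- $\mathcal P_{\rm all}$ contains the distributions for which $\mu(x,t)$ depends only on $(x_{S^*},t)$ for some unknown $S^*\in\mathcal S$.
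- $\mathcal P_{\rm unif}$ contains those members of $\mathcal P_{\rm all}$ for which $X$ is uniform.

The propensity may depend on every covariate. We observe $m$ training units and $n$ estimation units, all i.i.d.

**Definition 1 (Learning-to-Match Procedure).** A procedure has two stages.

1. From the training set, it produces an arbitrary function $\mathbf d_t:\mathcal X\times\mathcal X\to\mathbb R$ for each arm $t$.
2. It estimates $\mu(x,t)$ by $\sum_iw_iY_i$, summed over estimation units in arm $t$. The weights are nonnegative, sum to one, and satisfy $w_i\ge w_{i'}$ whenever $\mathbf d_t(x,X_i)\le\mathbf d_t(x,X_{i'})$. They may depend on $x$ and on all data except the estimation outcomes.

An empty arm receives the estimate $1/2$. Any internal randomness is counted as part of the training set. The *risk* is $\mathbb E(\hat\tau(X)-\tau(X))^2$ at an independent $X$.

This includes caliper matching, softmax weights, and the mean over $K$ nearest neighbors with ties retained. By Jensen's inequality, our lower bound also covers random tie-breaking.

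The rates for the two classes are

$$\varepsilon_{\rm all}(m)=\min\Big\{1,\ \frac{D^{3/4}\min(m,D)^{1/8}}{m}\Big\},\qquad 
\varepsilon_{\rm unif}(m)=\min\Big\{1,\ \frac{\sqrt D}{m}\max\Big(1,\frac Dm\Big)\Big\}.$$

A statement about $(\mathcal P,\varepsilon)$ holds for either class with its own rate.

The *$S$-cell* of a unit is the value of $(X_S,T)$, so there are $2D$ cells. The variation missed by $S$ is

$$L(S)=\min_f\ \mathbb E\big(\mu(X,T)-f(X_S,T)\big)^2 .$$

By *matching on $S$* we mean using the Hamming distance on $S$ and averaging over all nearest units in each arm.

**Lemma 1 (Basic CATE Bound).** If $\hat S\in\mathcal S$ is chosen from the training set, matching on $\hat S$ has risk at most $(4/\kappa)\big(\mathbb E L(\hat S)+2D/n\big)$.

## 4 Learning the Metric from Quartets

If $S$ is adequate, the outcome difference between two units in the same $S$-cell cannot be predicted from their covariates. We let a rival set $S'$ try to predict it, using one or more $S'$-matches for each of the two units. Four units suffice, and no two of them need agree on all of $S\cup S'$.

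**The statistic:** Take two independent samples, each of Poisson size with mean $N$. In the first, pair off consecutive units within each $S$-cell. In the second, compute the mean outcome $\hat g_b$ in each nonempty $S'$-cell $b$.

Suppose the members of a pair $(i,i')$ lie in $S'$-cells $b$ and $b'$. Put $H_{ii'}=\hat g_b-\hat g_{b'}$ if both means exist, and $H_{ii'}=0$ otherwise. Define

$$U=\sum_{\text{pairs}}(Y_i-Y_{i'})H_{ii'},\qquad W=\sum_{\text{pairs}}H_{ii'}^2,\qquad F(S,S')=\frac U{\sqrt W},$$

with $F=0$ when $W=0$.

**Selection and matching:** Let $k$ be the least odd integer with $k\ge8+\log_2|\mathcal S|$, and let $N=m/(4k)$. Draw $2k$ independent Poisson$(N)$ sizes and cut disjoint samples of these sizes from the training set. This gives $k$ copies $F_1,\dots,F_k$ of the statistic. Match on

$$\hat S\in\arg\min_{S\in\mathcal S}\ \max_{S'\in\mathcal S}\ \operatorname{median}_{\ell\le k}F_\ell(S,S').$$

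If the sizes total more than $m$, choose $\hat S$ arbitrarily. The same learner serves both classes.

**Theorem 1 (Upper Bound).** For all $m,n\ge1$ and every distribution in $\mathcal P$, we have $\mathbb E L(\hat S)\le C\varepsilon(m/k)$. Hence matching on $\hat S$ has risk at most

$$C\big(D/n+\varepsilon(m/k)\big).$$

The proof needs the moments of the statistic when $S'=S^*$. Index $S$-cells by $a$, with masses $p_a$, and $S^*$-cells by $b$, with masses $q_b$. Let $g_b$ be the value of $\mu$ on $b$, and put $\Delta_{bb'}=g_b-g_{b'}$.

Let $\varphi_a$ be the expected number of pairs in cell $a$. Let $N_b$ be the count of cell $b$ in the second sample, with $I_b=\mathbf 1\{N_b\ge1\}$ and $\rho_b=\mathbb E I_b$. Set $c_{bb}=0$ and $c_{bb'}=\sum_a\varphi_aP(b\mid a)P(b'\mid a)$ for $b\ne b'$. With $0/0=0$, define

$$\gamma=\sum_{b,b'}c_{bb'}\rho_b\rho_{b'}\Delta_{bb'}^2,\qquad Q=\sum_{b,b'}c_{bb'}\rho_{b'}\,\mathbb E[I_b/N_b].$$

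**Lemma 2 (Moments).** For every $S'$, $\mathbb E F(S^*,S')^2\le1$. For the pair $(S,S^*)$,

$$\mathbb E U=\gamma,\qquad \mathbb E W\le\gamma+Q,\qquad \operatorname{Var}U\le4(\gamma+Q).$$

**Lemma 3 (Signal Strength).** If $\varepsilon(N)<1$ and $L(S)\ge y\,\varepsilon(N)$ with $y\ge1$, then $\gamma^2/(\gamma+Q)\ge cy$.

**Proof (Theorem 1).** We may assume $\varepsilon(N)<1$. The Poisson sizes exceed the budget with probability at most $2/m\le C\varepsilon(N)$, so we may also treat the supply of training units as unlimited.

Suppose $L(S)\ge y\varepsilon(N)$, and put $t=\gamma/\sqrt{\gamma+Q}\ge c\sqrt y$. Lemma 2 gives

$$P(U<\gamma/2)\le16/t^2,\qquad P\big(W>t(\gamma+Q)\big)\le1/t.$$

Outside these events, $F(S,S^*)\ge\sqrt t/2\ge c_1y^{1/4}$ for a constant $c_1>0$. Thus $P(F(S,S^*)<c_1y^{1/4})\le Cy^{-1/2}$. The first claim of Lemma 2 gives $P(F(S^*,S')\ge c_1y^{1/4})\le Cy^{-1/2}$ for each $S'$.

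If $L(\hat S)\ge y\varepsilon(N)$, then one of these at most $2|\mathcal S|$ events occurs in more than half of the $k$ copies. For $y$ at least a large constant $C'$, this has probability at most

$$2|\mathcal S|\,2^k(Cy^{-1/2})^{k/2}\le(C'/y)^{k/4}\le(C'/y)^2 .$$

Integrating in $y$ gives $\mathbb EL(\hat S)\le C\varepsilon(N)\le C\varepsilon(m/k)$. Lemma 1 gives the risk bound. ∎

## 5 Limits of Learned Distance Metrics

A learner that cannot identify the relevant covariates might still hedge, by matching approximately on many of them or by using different ones for different queries. The next theorem limits what any such strategy can gain.

**Theorem 2 (Lower Bound for Every Learned Metric).** Let $\mathcal X=\mathcal A\times\{-1,1\}^r$, where $\mathcal A$ is the joint range of some of the covariates and $|\mathcal A|=D/2\ge2$. Let $V\ge1$ be an integer with $r\ge600V^2$. For all $m,n\ge1$, every procedure in Definition 1 has worst-case risk over $\mathcal P$ at least

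$$\frac c{V^2}\,\min\Big\{\varepsilon(m),\ \frac{2^VD}{n}\Big\}.$$

For $p$ binary covariates and $D=2^s$, the theorem applies with $r=p-s+1$.

### 5.1 Data generation processes

Write $X=(A,Z)$ and call the values of $A$ *strata*. Put $\delta=1/100$ and $r_0=600V^2$. Let $c_0>0$ be a sufficiently small absolute constant.

Each stratum has an *intensity* $\lambda_a$, and $P(A=a)=\lambda_a/\Lambda$ with $\Lambda=\sum_a\lambda_a$. Within each stratum $Z$ is uniform. Control outcomes equal $1/2$ and treated outcomes are binary. Put $O=2Y-1$.

Under the *reference law* of $(Z,T,O)$, the treatment and the treated outcome are independent fair coins. The *tilted law* with parameters $(J,v,\xi)$ has density

$$1+v(2T-1)Z_J+\xi O \tag{1}$$

relative to the reference law. Its propensity is $(1+vZ_J)/2$, and $\mathbb E[O\mid Z,T=1]=\xi/(1+vZ_J)$.

For $0<\beta\le1/4$, define two distributions of $(v,\xi)$.

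- $\Pi_0$ is uniform on the four points $(\pm\frac14,0)$ and $(0,\pm\beta)$.
- $\Pi_1$ gives mass $\frac12$ to $(0,0)$ and mass $\frac18$ to each point $(\pm\frac14,\pm\beta)$.

Table 1 shows the case $\beta=1/4$.

We define priors $\mathsf H_0,\mathsf H_1,\dots,\mathsf H_{r_0}$, each of which draws the strata independently. A *light* stratum has intensity $\lambda$ and a tilted law, with $J$ uniform on $\{1,\dots,r_0\}$. Under $\mathsf H_j$, its $(v,\xi)$ comes from $\Pi_1$ if $J=j$ and from $\Pi_0$ otherwise.

**Case I: $\mathcal P_{\rm all}$.** One reserve stratum has intensity $200m$ and the reference law. Each of the other $d=D/2-1$ strata is *heavy* with probability $h$ and light otherwise. A heavy stratum has intensity 1 and the reference law. Take

$$\beta=\tfrac14,\qquad h=c_0\min(m,d)/d,\qquad \lambda=c_0\min\{m/d,\ (h/d)^{1/8}\}.$$

**Case II: $\mathcal P_{\rm unif}$ with $400m\le\delta D$.** All $d=D/2$ strata are light. Take $\lambda=200m/d\le\delta$ and $\beta^2=c_0\min\{1,1/(\lambda^2\sqrt d)\}$.

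**Case III: $\mathcal P_{\rm unif}$ with $400m>\delta D$.** All $d=D/2$ strata have intensity $\lambda=200m/d>\delta$, and $\beta^2=c_0/(\lambda\sqrt d)$. Under $\mathsf H_0$, each has the reference law. Under $\mathsf H_j$ with $j\ge1$, each has density $1+\xi Z_jO$, where $\xi=\pm\beta$ has a random sign.

Under $\Pi_0$ we have $v\xi=0$, so the mean outcome does not involve $Z$. Hence for $j\ge1$, every distribution drawn from $\mathsf H_j$ has $\mu$ depending only on $(A,Z_j,T)$. Its propensity lies in $[3/8,5/8]$, so it belongs to $\mathcal P$. In all three cases, $\beta\le1/4$, $\Lambda\ge200m$, $d\ge D/4$, and

$$\beta^2d\lambda/m\ge c\,\varepsilon(m). \tag{2}$$

Given $j\ge1$, call a stratum *active* if it is light with $J=j$ and $v=-1/4$. In Case III, call every stratum active. Under $\mathsf H_j$, each of the $d$ strata is active with probability at least $1/(8r_0)$, and then $\xi=\pm\beta$ with equal probabilities. In an active stratum,

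$$\mathbb E[O\mid Z,T=1]=\xi\,\psi(Z_j),\qquad \psi(1)-\max\{\psi(-1),0\}\ge\tfrac12 . \tag{3}$$

Here $\psi(z)=1/(1-z/4)$ in Cases I and II, and $\psi(z)=z$ in Case III. Let $P_a^\pm$ be the law of the parameters and data under $\mathsf H_j$, given that $a$ is active with $\xi=\pm\beta$.

**Lemma 4 (Indistinguishability).** For every $j\ge1$ and each of the $d$ strata $a$, the following total variation distances are at most $4\delta$:

1. between the laws of the training set under $P_a^+$ and under $\mathsf H_0$;
2. between the joint laws of the training set and the other strata's parameters under $P_a^+$ and under $P_a^-$.

### 5.2 A metric can resolve few covariates

Fix a query $x=(a,z)$. Its *balls* are the nested sets $\{z':\mathbf d_1(x,(a,z'))\le t\}$ for $t\in\mathbb R$. The *volume* of a ball is the fraction of $\{-1,1\}^r$ that it contains.

**Definition 2 (Resolved Covariate).** Covariate $j$ is *resolved* at $x$ if, in some ball of volume at least $2^{-V}$, fewer than one eighth of the points have $z'_j\ne z_j$.

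**Lemma 5 (Few Covariates Are Resolved).** For every function $\mathbf d_1$ and every query, at most $6V^2$ covariates are resolved.

**Lemma 6 (Bias or Variance).** Fix a distribution from Section 5.1, a training set, and a query $x=(a,z)$ with $z_j=1$ at which $j$ is not resolved. Let $w_i$ be the weights of the treated estimation units. Let $1-f$ be the total weight of those with $A_i=a$ and $Z_{ij}=1$. Put $n_0=\max\{30000,\ 2^{-V}nP(A=a)\}$. Then, with probability at least $1-2\delta$,

$$f\ge\frac1{512}\qquad\text{or}\qquad\sum_iw_i^2\ge\frac1{1600\,n_0}.$$

**Proof (Theorem 2).** Consider the $d2^r$ queries outside the reserve stratum. By Lemma 5, there is a $j\le r_0$ that is resolved with probability at most $6V^2/r_0=\delta$ when the training set follows $\mathsf H_0$ and the query is uniform. Fix this $j$.

Call a query *hard* if $z_j=1$ and $j$ is resolved there with $\mathsf H_0$-probability at most $1/10$. By Markov's inequality, at least two fifths of the queries are hard. We bound the Bayes risk under $\mathsf H_j$ by the contribution of these queries.

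Fix a hard query $x=(a,z)$ and condition on $a$ being active. Let $\omega$ consist of the other strata's parameters, the training set, and the estimation covariates and treatments. Then $\omega$ determines $\Lambda$ and the weights. The control estimate is exact, so

$$2\big(\hat\tau(x)-\tau(x)\big)=\sum_iw_iO_i-\xi\psi(1).$$

Given $\omega$ and $\xi$, the right side has mean $R-\xi G$. Here $R$ is the contribution of the other strata, which does not involve $\xi$, and by (3),

$$G=\psi(1)-\sum_{i:A_i=a}w_i\psi(Z_{ij})\ge f/2 .$$

Each treated $O_i$ has conditional mean in $[-\frac13,\frac13]$, so its variance is at least $8/9$. Therefore, for every $\omega$,

$$\frac12\sum_{\xi=\pm\beta}\mathbb E\big[4(\hat\tau(x)-\tau(x))^2\mid\omega,\xi\big]\ \ge\ \frac{\beta^2f^2}4+\frac89\sum_iw_i^2. \tag{4}$$

Let $\mathcal E$ be the event that $j$ is not resolved at $x$, that $\Lambda\le400m$, and that the conclusion of Lemma 6 holds. We bound the three ways it can fail under $P_a^+$.

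- By Lemma 4, $j$ is resolved with probability at most $1/10+4\delta$.
- In Case I, $\mathbb E[\Lambda-200m]\le d(h+\lambda)\le2m$, so $\Lambda>400m$ has probability at most $\delta$. In the other cases $\Lambda=200m$.
- Lemma 6 contributes at most $2\delta$.

The law of the estimation covariates and treatments does not involve $\xi$. By Lemma 4, the laws of $\omega$ under $P_a^+$ and $P_a^-$ are thus within $4\delta$. Their pointwise minimum gives $\mathcal E$ mass at least $9/10-11\delta>1/2$.

On $\mathcal E$, the query has probability $P(X=x)\ge2^{-r}\lambda/(400m)$. Also $P(A=a)\le\lambda/m$, so the right side of (4) is at least $c\min\{\beta^2,2^Vm/(n\lambda)\}$.

Integrate over $\mathcal E$ against the minimum of the two laws, multiply by the probability that $a$ is active, and sum over hard queries. The Bayes risk is at least

$$\frac c{r_0}\cdot\frac{d\lambda}m\,\min\Big\{\beta^2,\frac{2^Vm}{n\lambda}\Big\}
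=\frac c{r_0}\min\Big\{\frac{\beta^2d\lambda}{m},\frac{2^Vd}{n}\Big\}.$$

Now apply (2) and $d\ge D/4$. ∎

## 6 Consequences and Examples

### 6.1 Size of the training set

For $n\ge D$, the equation $\varepsilon(m)=D/n$ is solved by

$$m^*_{\rm all}=\min\{n^{8/7}D^{-2/7},\ nD^{-1/8}\},\qquad m^*_{\rm unif}=\max\{n^{1/2}D^{1/4},\ nD^{-1/2}\}.$$

**Corollary 1 (Optimal Training Size).** Let $\mathcal X$ be as in Theorem 2, and let $n\ge D$.

1. If $m\ge km^*$, the learner of Section 4 has risk at most $CD/n$.
2. For every $K_0$ there is a $K_1$, depending only on $K_0$ and $\kappa$, with the following property. If $r\ge K_1$ and $n\ge K_1D$, then any procedure with worst-case risk at most $K_0D/n$ has $m\ge m^*/K_1$.
3. If $m\le n$ and $r\ge600\lceil\log_2n\rceil^2$, the minimax risk over procedures lies between
$$c\Big(\frac Dn+\frac{\varepsilon(m)}{\log^2n}\Big)\qquad\text{and}\qquad C\Big(\frac Dn+\varepsilon(m/k)\Big).$$

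**Proof (Corollary 1).** Part 1 follows from Theorem 1.

For part 2, choose $V$ with $c2^V/V^2>K_0$. Theorem 2 then forces $\varepsilon(m)\le K'D/n$, where $K'=\max\{1,K_0V^2/c\}$. If $n>K'D$, then $\varepsilon(m)<1$. In that range $\varepsilon$ decreases at least as fast as $m^{-7/8}$, so $(K')^{8/7}m\ge m^*$.

For part 3, take $V=\lceil\log_2n\rceil$. The term $D/n$ is the standard lower bound for any estimator based on at most $2n$ units. It follows from Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to treated means $\frac12\pm c\sqrt{D/n}$ on the $D$ values of a fixed $X_{S^*}$. ∎

If $\mathcal A$ is the range of a single categorical covariate and $r$ is a large enough constant, then $k$ is bounded. Parts 1 and 2 then determine the training size up to a constant factor.

### 6.2 Outcome noise and confounding

**Corollary 2 (Feature Selection).** Suppose there are $p$ binary covariates, $D=2^s\ge4$, and $p-s$ exceeds a suitable constant. The minimax value of $\mathbb EL(\hat S)$, over all rules that select $s$ covariates from $m$ units, lies between $c\,\varepsilon(m)$ and $C\varepsilon(m/k)$.

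**Proof (Corollary 2).** The upper bound is Theorem 1. For the lower bound, apply Lemma 1 and Theorem 2 with $n=\lceil2^VD/\varepsilon(m)\rceil$. For some distribution, they give $\mathbb EL(\hat S)\ge(c/V^2-2^{1-V})\varepsilon(m)$. Take $V$ to be a large constant. ∎

At a small fixed accuracy, selection therefore takes $2^{6s/7}$ units in general and $2^{3s/4}$ with uniform covariates, up to a factor $O(s\log p)$.

The exponent $3/4$ is due to the unknown propensity. If $X$ is uniform and $T$ is a fair coin, the classical statistic

$$\frac{2D}{m(m-1)}\sum_{i\ne i'}Y_iY_{i'}\mathbf 1\{i,i'\text{ share an }S\text{-cell}\}$$

has mean $\mathbb E\mu^2-L(S)$ and variance $O(1/m+D/m^2)$. Order $k\sqrt D$ units then suffice for fixed accuracy.

### 6.3 The MALTS objective

The objective in Section 4 of Parikh et al. (2022) is the mean absolute error of the softmax prediction in each arm, plus a norm penalty. It can discard a relevant covariate however large the training set is.

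**Proposition 1 (The Absolute-Error Objective Is Inconsistent).** There is a randomized experiment with one binary covariate in which, with probability tending to one as $m\to\infty$, the unique minimizing nonnegative stretch is zero for every nonnegative penalty. On that event, the matched-group mean has mean squared CATE error at least $1/324$.

**Proof (Proposition 1).** Let $X$ and $T$ be independent fair coins, and let control outcomes equal $1/2$. Given $X=0$, the treated outcome is $2/3$ with probability $2/3$ and is $0$ otherwise. Given $X=1$, it is $1/3$ with probability $2/3$ and is $1$ otherwise. The treated means are $4/9$ and $5/9$, so $\tau(X)=\pm1/18$.

Let $m_x$ and $\bar y_x$ be the count and mean of the treated training units with $X=x$. At stretch $w$, the softmax prediction for them is

$$\hat y_x(w)=\frac{m_x\bar y_x+e^{-w}m_{1-x}\bar y_{1-x}}{m_x+e^{-w}m_{1-x}}.$$

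With probability tending to one, $1/3<\bar y_0<\bar y_1<2/3$, most treated outcomes at $X=0$ equal $2/3$, and most at $X=1$ equal $1/3$. Increasing $w$ then lowers $\hat y_0$ and raises $\hat y_1$ within $(1/3,2/3)$. Both changes strictly increase the absolute error. The control error is zero and the penalty is nondecreasing, so the minimizer is $w=0$.

All units then tie, and the estimate does not depend on $x$. Its error is at least $\operatorname{Var}\tau(X)=1/324$. ∎

## 7 Conclusion and Discussion

With discrete covariates and an exactly sufficient set of them, learning what to match on takes polynomially fewer units than estimating the CATE, as long as $k$ is small compared with any power of $D$. The saving is limited, and with enough irrelevant covariates no richer family of metrics improves its exponent.

The lower bound concerns a single split, with a metric learned from the training set alone. It does not cover regression adjustment within matched groups, tuning on estimation outcomes, or averaging over repeated splits. Some restriction of this kind is unavoidable, since an unrestricted second stage could repeat the selection on the estimation set.

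Our learner needs to know $D$ and searches over all pairs of candidate sets, so its optimality is statistical rather than computational. We have not determined the exact dependence on $\log|\mathcal S|$, and we do not treat continuous covariates.

## Appendix A

**Proof (Lemma 1).** Condition on $\hat S$. A cell of mass $p_a$ contains $M\sim\mathrm{Bin}(n,p_a)$ estimation units. The estimate differs from the cell's population mean by at most $1/(4M)$ in mean square if $M\ge1$, and by at most 1 otherwise. Both bounds are at most $1/(M+1)$, whose expectation is at most $1/(np_a)$. Summing over the $2D$ cells gives

$$\mathbb E\big(\hat\mu(X,T)-\mu(X,T)\big)^2\le2L(\hat S)+4D/n.$$

By overlap, the risk is at most $2/\kappa$ times this quantity. ∎

**Proof (Lemma 2).** First let $S=S^*$. Condition on the second sample and on the covariates and treatments of the first. The differences $Y_i-Y_{i'}$ are then independent, centered and bounded by 1. Hence $U^2$ has conditional mean at most $W$, which proves the first claim.

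Now let $S'=S^*$. For $M\sim\mathrm{Poisson}(\theta)$ we use three facts:

$$\mathbb E\lfloor M/2\rfloor=\frac\theta2-\frac{1-e^{-2\theta}}4\in\Big[c\,\theta\min(1,\theta),\ \frac\theta2\min(1,\theta)\Big], \tag{5}$$

$$\operatorname{Var}\lfloor M/2\rfloor\le\theta P(M\text{ odd})=\mathbb E[M\mathbf 1\{M\text{ even}\}]\le2\,\mathbb E\lfloor M/2\rfloor, \tag{6}$$

$$\theta\,\mathbb E[\mathbf 1\{M\ge1\}/M]\le2P(M\ge2). \tag{7}$$

The first step of (6) is the Poisson Poincaré inequality, $\operatorname{Var}f(M)\le\theta\,\mathbb E(f(M+1)-f(M))^2$. Inequality (7) follows from $1/M\le2/(M+1)$. By (5),

$$\sum_{b'}c_{bb'}\le Nq_b/2. \tag{8}$$

Write $\hat g_b=g_b+\eta_b$ on nonempty cells. Given the counts, the $\eta_b$ are independent and centered, with variances at most $1/(4N_b)$. Therefore

$$\mathbb EW=\sum_{b,b'}c_{bb'}\,\mathbb E\big[I_bI_{b'}(\Delta_{bb'}+\eta_b-\eta_{b'})^2\big]\le\gamma+Q.$$

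Given the second sample, the $S$-cells contribute independently to $U$. Each contributes $\lfloor M/2\rfloor$ i.i.d. terms, with $M\sim\mathrm{Poisson}(Np_a)$. By (6) and $|Y_i-Y_{i'}|\le1$, the conditional variance of $U$ is at most twice the conditional mean of $W$.

The conditional mean of $U$ is $\Gamma+\Xi$, where

$$\Gamma=\sum_{b,b'}c_{bb'}I_bI_{b'}\Delta_{bb'}^2,\qquad \Xi=2\sum_bI_b\eta_b\sum_{b'}c_{bb'}I_{b'}\Delta_{bb'}.$$

We have $\mathbb E\Gamma=\gamma$, and $\Xi$ is centered given the counts. So $\mathbb EU=\gamma$, and $\Gamma$ and $\Xi$ are uncorrelated. By Cauchy–Schwarz, (8) and (7),

$$\operatorname{Var}\Xi\le\sum_b\mathbb E\Big[\frac{I_b}{N_b}\Big]\frac{Nq_b}2\sum_{b'}c_{bb'}\rho_{b'}\Delta_{bb'}^2\le\gamma .$$

Finally, $\Gamma$ is affine in $I_b$, with slope $2\sum_{b'}c_{bb'}I_{b'}\Delta_{bb'}^2\le Nq_b$. The Efron–Stein inequality gives

$$\operatorname{Var}\Gamma\le\sum_b\rho_be^{-Nq_b}\,Nq_b\cdot2\sum_{b'}c_{bb'}\rho_{b'}\Delta_{bb'}^2\le\gamma .$$

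Altogether, $\operatorname{Var}U\le2(\gamma+Q)+2\gamma$. ∎

**Proof (Lemma 3).** It suffices to find $B\ge1$ with $\gamma\ge cyB$ and $Q\le2B^2$. Write $L=L(S)$.

*The class $\mathcal P_{\rm all}$.* Take $B=\min(N,D)^{1/2}$. Since $\varepsilon(N)<1$, we have $N>1$ and so $B\ge1$. By (7) and (8), $Q\le\sum_b\rho_b\le\min(N,2D)\le2B^2$.

Call an $S^*$-cell *rare* if $q_b<L/(8D)$. Rare cells have total mass at most $L/4$. Let $P'$ be the restriction of $P$ to the other cells, and put

$$p'_a=P'(a),\qquad L_a=\min_{t\in[0,1]}\int_a(\mu-t)^2\,dP' .$$

Then $L_a\le p'_a$. Using the minimizers as a competitor in the definition of $L$ shows that $\sum_aL_a\ge3L/4$.

Discard the $S$-cells with $p_a<L/(8D)$, which removes at most $L/4$ from this sum. Also discard those with $p'_a<p_a/2$. For these, $L_a\le p_a-p'_a$, so they remove at most another $L/4$. The remaining cells have $\sum_aL_a\ge L/4$, and each satisfies

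$$\sum_{b,b'\text{ not rare}}P(b\mid a)P(b'\mid a)\Delta_{bb'}^2=\frac{2p'_aL_a}{p_a^2}\ge\frac{L_a}{p_a}.$$

Put $u=\min(1,NL/D)$. The remaining cells have $\varphi_a\ge cNp_au$ by (5), and cells that are not rare have $\rho_b\ge cu$. Hence $\gamma\ge cNLu^3$. Since $N\varepsilon(N)/D\le D^{-1/8}\le1$, we have $u\ge N\varepsilon(N)/D$. It follows that

$$\gamma\ge cy\,N^4\varepsilon(N)^4/D^3=cyB .$$

*The class $\mathcal P_{\rm unif}$.* Put $u=\min(1,N/D)$ and $B=\sqrt D\,u^2$. Then $\varepsilon(N)=\sqrt D/(Nu)$, and $\varepsilon(N)<1$ implies $B\ge1$.

Every cell has mass between $\kappa/D$ and $1/D$. Thus $cNp_au\le\varphi_a\le Np_au/2$ and $cu\le\rho_b\le u$. The lower bounds give $\gamma\ge cNu^3L\ge cyB$. The upper bounds and (7) give

$$Q\le u^2\sum_bP(N_b\ge2)\le2Du^4=2B^2 .$$

∎

**Proof (Lemma 4).** We first replace the training set by a sample of size $\mathrm{Poisson}(\Lambda)$. Stratum $a$ then holds $\mathrm{Poisson}(\lambda_a)$ units, and under each prior the data from different strata are independent. Let $\mathsf Q_j$ be the law of the data from one of the $d$ strata under $\mathsf H_j$. We claim that $d\,\chi^2(\mathsf Q_j\,\|\,\mathsf Q_0)\le\delta^2$ when $c_0$ is small.

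In Cases I and II, the moments $\mathbb E[v^i\xi^{i'}]$ under $\Pi_0$ and $\Pi_1$ agree unless $i$ and $i'$ are both even and at least 2. In that case they differ by $4^{-i}\beta^{i'}/2\le8\beta^24^{-i-i'}$. Expand the product of the densities (1) over $\ell$ units. Its averages under $\Pi_0$ and $\Pi_1$ coincide for $\ell\le3$, and differ by at most $8\beta^2(3/2)^\ell$ for $\ell\ge4$.

Take densities with respect to counting measure on $\ell$ and the reference law on each unit. The densities of $\mathsf Q_j$ and $\mathsf Q_0$ then differ by at most

$$\mathbf 1\{\ell\ge4\}\,8\beta^2(3\lambda/2)^\ell/\ell!\,.$$

- In Case I, the heavy strata make the density of $\mathsf Q_0$ at least $he^{-1}/\ell!$. So $d\chi^2\le Cd\lambda^8/h\le Cc_0^8$.
- In Case II, each factor (1) is at least $1/2$, so the density of $\mathsf Q_0$ is at least $e^{-\lambda}(\lambda/2)^\ell/\ell!$. So $d\chi^2\le Cd\beta^4\lambda^4\le Cc_0^2$.
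- In Case III, the likelihood ratios for $\xi$ and $\xi'$ have inner product $\exp(\lambda\xi\xi'/2)$ under $\mathsf Q_0$. So $d\chi^2=d(\cosh(\lambda\beta^2/2)-1)\le d\lambda^2\beta^4=c_0^2$.

This proves the claim. Squared Hellinger distance is at most $\chi^2$, is subadditive over products, and dominates squared total variation. Hence products of at most $d$ copies of $\mathsf Q_j$ and of $\mathsf Q_0$ are within $\delta$ in total variation.

Next, the data from an active stratum with either sign of $\xi$ have law within $\delta$ of $\mathsf Q_0$. In Cases I and II, both laws give the empty sample probability at least $1-\delta$. In Case III, their $\chi^2$ divergence is $e^{\lambda\beta^2/2}-1\le c_0$. By the triangle inequality, both distances in the lemma are at most $2\delta$ for the Poisson sample.

Finally, realize the Poisson sample and the training set as initial segments of one i.i.d. sequence. Since $\Lambda\ge200m$, Chebyshev's inequality shows that the Poisson sample contains the training set except with probability at most $\delta$. Its order is a uniform shuffle of the data from the strata, under every prior. Passing to the training set therefore adds at most $2\delta$ to each distance. ∎

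**Proof (Lemma 5).** For $\ell=1,\dots,V$, let $B_\ell$ be the smallest ball of volume at least $2^{-\ell}$. Suppose a ball $B$ resolves $j$, and take the least $\ell\ge1$ with $\operatorname{vol}B\ge2^{-\ell}$. Then $B_\ell\subseteq B$ and $|B|\le2|B_\ell|$. So fewer than a quarter of the points of $B_\ell$ have $z'_j\ne z_j$.

For a uniform point of $B_\ell$, each such coordinate has entropy less than $5/6$ bits. The point itself has entropy at least $r-\ell$. By subadditivity of entropy, there are at most $6\ell$ such coordinates. Summing over $\ell$ gives $3V(V+1)\le6V^2$. ∎

**Proof (Lemma 6).** Put $\nu=nP(A=a)$. For a ball $B$, let $M(B)$ count the treated estimation units in $\{a\}\times B$, and let $M^-(B)$ count those that also have $Z_j=-1$. Both counts are binomial, and $\mathbb EM(B)\le\nu\operatorname{vol}B$.

Call $B$ *large* if $\nu\operatorname{vol}B\ge n_0$, and *small* otherwise. A large ball has volume at least $2^{-V}$. Since $j$ is not resolved and the propensity is at least $3/8$, it satisfies $\mathbb EM^-(B)\ge\nu\operatorname{vol}B/32$.

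For $\ell\ge0$, consider the balls with $2^\ell n_0\le\nu\operatorname{vol}B<2^{\ell+1}n_0$. If there are any, let $B'$ be the smallest and $B''$ the largest. By Chebyshev's inequality,

$$M^-(B')\ge2^\ell n_0/64\qquad\text{and}\qquad M(B'')\le4\cdot2^\ell n_0,$$

except with probability at most $129/(2^\ell n_0)$. These probabilities sum to less than $\delta$. Outside the exceptional events, every large ball has $M^-(B)\ge M(B)/256$. By Markov's inequality, the largest small ball has $M(B)\le100n_0$, except with probability at most $\delta$. Assume that both conclusions hold.

If there are no treated units, then $f=1$. Otherwise the weights, being monotone in distance, are a convex combination of uniform weights on sets of the form $\{i:T_i=1,\ \mathbf d_1(x,X_i)\le t\}$. If the ball of radius $t$ is large, at least $1/256$ of this set lies outside $\{A=a,\ Z_j=1\}$. Units from other strata only increase that fraction.

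So if large balls carry at least half of the combination, then $f\ge1/512$. If they carry less than half and $f<1/512$, then at most $100n_0$ units carry total weight at least $1/4$. Cauchy–Schwarz then gives $\sum_iw_i^2\ge1/(1600n_0)$. ∎
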